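\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,fullpage,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\He}{Sym}
\DeclareMathOperator{\diag}{diag}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newenvironment{proof}{\noindent{\it Proof :~}}{\hfill$\diamondsuit$\medskip}

\begin{document}

\title{A short proof of the state-feedback theorem for LPV systems with piecewise constant parameters subject to Poissonian jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LPV systems whose parameters jump at Poissonian times within a compact set can be stabilized, with a guaranteed $L_2$-gain, by solving an integral-free LMI due to Briat. We give a short and self-contained proof of this theorem, with one misprinted block corrected. The LMI is evaluated at a single vector and averaged. The resulting scalar inequality is integrated between consecutive jumps and summed. No generator, Dynkin formula or theorem on positive integral forms is needed. For continuous system data, the gain bound is obtained for causal disturbances and measurable decision variables. Mean-square exponential stability is obtained when the two variables defining the controller are continuous, as they are in the original polynomial setting. Examples show that the causality and continuity assumptions cannot simply be dropped.
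\end{abstract}

\section{Introduction}

Linear parameter-varying (LPV) systems with piecewise constant parameters \cite{Briat15} are switched systems with a continuum of modes. When the jumps are Poissonian, they extend Markov jump linear systems \cite{Costa13} and form a class of piecewise deterministic Markov processes \cite{Davis93}. Their control was addressed by Briat in \cite{Briat18}. The main result there, Theorem 7, is a convex and integral-free condition under which a gain-scheduled state-feedback ensures mean-square stability and a prescribed $L_2$-gain.

The proof in \cite{Briat18} has several layers. The generator of the joint state--parameter process and Dynkin's formula are stated without proof. A stability theorem and a bounded real lemma are derived from them, the latter also using that the expected Lyapunov function tends to zero under $L_2$ disturbances. The LMI then results from a congruence transformation, two Schur complements and a theorem on positive integral forms from \cite{Peet09}. The same scheme was later carried over to output feedback \cite{Zakwan20} and to systems with delays \cite{Zakwan21}. We are not aware of a simpler proof in the literature.

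The objective of this paper is to replace this chain by two direct computations. First, the LMI is evaluated at one explicit vector. Averaging over the post-jump parameter removes the slack variable and leaves a scalar dissipation inequality. Second, this inequality is multiplied by the probability that the next jump has not yet occurred, and integrated in time. Each resulting term is a nonnegative expected energy, and the sum over the jumps telescopes. Because the terms are nonnegative, no localization or a priori moment estimate is required, and Tonelli's theorem is the only tool beyond calculus. The gain bound follows for causal disturbances and measurable decision variables. When the variables $Q$ and $U$ defining the controller are continuous, the same estimate gives exponential stability. This covers the polynomial setting of \cite{Briat18}.

The theorem is Briat's, and the ideas used to shorten its proof are classical. Dissipation inequalities are due to Willems \cite{Willems72}. Conditioning on successive jumps goes back to Feller \cite{Feller40} and is standard in the study of jump processes and their drift conditions; see e.g. \cite{Davis93,Zhang18}. Our test vector is the maximizer implicit in the Schur complements of \cite{Briat18}. A related elementary treatment, which proves the whole of Dynkin's formula for a queueing model by using small time steps, is given in \cite{Veretennikov13}.

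\medskip
\noindent\textbf{Outline.} Section \ref{sec:prel} describes the model. The energy estimate is proved in Section \ref{sec:stab} and the state-feedback theorem in Section \ref{sec:sf}. Section \ref{sec:ex}, which is not used in the proof, discusses the hypotheses through examples.

\medskip
\noindent\textbf{Notations.} We write $\mathbb{S}^n$ and $\mathbb{S}^n_{\succ0}$ for the symmetric and the positive definite $n\times n$ matrices, $\He[A]$ for $A+A^T$, $\col$ for the stacking of vectors and $\|\cdot\|$ for the Euclidean norm. The expectation of $X$ restricted to an event $G$ is $\E[X;G]$, and $s\wedge t=\min(s,t)$.

\section{Preliminaries}\label{sec:prel}

The system is
\begin{equation}\label{eq:sys}
\begin{array}{rcl}
\dot x(t)&=&A(\rho(t))x(t)+B(\rho(t))u(t)+E(\rho(t))w(t),\qquad x(0)=x_0,\\
z(t)&=&C(\rho(t))x(t)+D(\rho(t))u(t)+F(\rho(t))w(t),
\end{array}
\end{equation}
with state $x\in\mathbb{R}^n$, control $u\in\mathbb{R}^m$, disturbance $w\in\mathbb{R}^p$ and output $z\in\mathbb{R}^q$. The parameter takes values in a compact set $\mathcal P\subset\mathbb{R}^N$ of Lebesgue measure $\mu>0$. The system matrices and the jump rate density $\lambda:\mathcal P\times\mathcal P\to\mathbb{R}_{\ge0}$ are continuous (in \cite{Briat18}, polynomial). We set $\bar\lambda(\rho)=\int_{\mathcal P}\lambda(\rho,\theta)d\theta$.

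The parameter process is that of \cite[Sections 2 and 5.2]{Briat18}. It equals $\rho_k$ on $[T_k,T_{k+1})$, where $T_0=0$ and $\rho_0$ is given. Conditionally on the first $k$ jumps, and for $s\ge T_k$,
\begin{equation}\label{eq:law}
\begin{array}{rcl}
\P[T_{k+1}>s]&=&S_k(s):=e^{-\bar\lambda(\rho_k)(s-T_k)},\\[1mm]
\P[T_{k+1}\in ds,\ \rho_{k+1}\in d\theta]&=&S_k(s)\lambda(\rho_k,\theta)\,ds\,d\theta.
\end{array}
\end{equation}
If $\bar\lambda(\rho_k)=0$, all later jump times are infinite. Since $\bar\lambda$ is bounded, $T_k\to\infty$ almost surely.

We apply the feedback $u=K(\rho)x$ with $K$ Borel measurable, and write $A_{cl}=A+BK$ and $C_{cl}=C+DK$. The closed loop has constant coefficients between jumps, and its state is continuous.

\begin{define}
The closed loop is mean-square exponentially stable if there are $\alpha,\beta>0$ such that $\E\|x(t)\|^2\le\beta e^{-2\alpha t}\|x_0\|^2$ for all $x_0,\rho_0$ and $t\ge0$ when $w\equiv0$. In particular, it is then mean-square stable, i.e. $\E\|x(t)\|^2\to0$.
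\end{define}

\begin{define}\label{def:gain}
A disturbance is causal if $w(t)=\psi(t,\xi,\rho(\cdot\wedge t))$, where $\psi$ is measurable and $\xi$ is a random element independent of the process $\rho$. It belongs to $L_2$ if $\|w\|_{L_2}^2:=\E\int_0^\infty\|w\|^2ds$ is finite. The $L_2$-gain is at most $\gamma$ if $\|z\|_{L_2}\le\gamma\|w\|_{L_2}$ for $x_0=0$, every $\rho_0$ and every causal $w\in L_2$.
\end{define}

A disturbance may thus depend arbitrarily on time, on independent noise and on the past of the parameter. Causality is left implicit in \cite{Briat18}, but the theorem is false without it; see Section \ref{ex:causal}.

\section{Dissipation and $L_2$-performance}\label{sec:stab}

Given $\gamma>0$ and a Borel function $P:\mathcal P\to\mathbb{S}^n_{\succ0}$, let $V(x,\rho)=x^TP(\rho)x$ and
\begin{equation}\label{eq:Phi}
\begin{split}
\Phi(x,w,\rho):={}&2x^TP(\rho)[A_{cl}(\rho)x+E(\rho)w]-\bar\lambda(\rho)V(x,\rho)\\
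&+\int_{\mathcal P}\lambda(\rho,\theta)V(x,\theta)d\theta+\|z\|^2-\gamma^2\|w\|^2,
\end{split}
\end{equation}
where $z=C_{cl}(\rho)x+F(\rho)w$. All the probability that we need is in the following result.

\begin{proposition}\label{prop:energy}
Assume that $\Phi\le0$ everywhere. Then, for all $x_0,\rho_0$, all causal $w\in L_2$ and all $t\ge0$,
\begin{equation}\label{eq:energy}
\E V(x(t),\rho(t))+\E\int_0^t\|z\|^2ds\le V(x_0,\rho_0)+\gamma^2\,\E\int_0^t\|w\|^2ds.
\end{equation}
\end{proposition}
\begin{proof}
Fix $t$, and put $I_k=[T_k,T_{k+1})\cap[0,t]$ and $e_k=\E[V(x(T_k),\rho_k);\,T_k\le t]$.

Condition on $\xi$ and on the first $k$ jumps, with $T_k\le t$. Let $\hat w,\hat x,\hat z$ be the signals produced if no further jump occurs, that is, by the path $\rho(\cdot\wedge T_k)$. They are deterministic under this conditioning. By causality they agree with $w,x,z$ before $T_{k+1}$, and $\hat x$ also agrees with $x$ at $T_{k+1}$ by continuity. (As $w\in L_2$ and $w=\hat w$ on $[0,t]$ with probability at least $S_k(t)>0$, the signal $\hat w$ is almost surely square integrable there. So $\hat x$ is well defined and absolutely continuous.)

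Since $\dot S_k=-\bar\lambda(\rho_k)S_k$, the first two terms of $S_k\Phi(\hat x,\hat w,\rho_k)$ form the time derivative of $S_kV(\hat x,\rho_k)$. Integrating $S_k\Phi\le0$ over $[T_k,t]$ therefore gives
\begin{multline*}
S_k(t)V(\hat x(t),\rho_k)+\int_{T_k}^t\!\int_{\mathcal P}S_k(s)\lambda(\rho_k,\theta)V(\hat x(s),\theta)\,d\theta\,ds+\int_{T_k}^tS_k\|\hat z\|^2ds\\
\le V(x(T_k),\rho_k)+\gamma^2\int_{T_k}^tS_k\|\hat w\|^2ds.
\end{multline*}
By \eqref{eq:law} and Tonelli's theorem, each of these five terms is a conditional expectation. Taking expectations on $\{T_k\le t\}$ yields, term by term,
\[
\E[V(x(t),\rho(t));\,t\in I_k]+e_{k+1}+\E\int_{I_k}\|z\|^2ds\le e_k+\gamma^2\,\E\int_{I_k}\|w\|^2ds.
\]
All terms are nonnegative and $e_0=V(x_0,\rho_0)$, so every $e_k$ is finite by induction. Sum over $k<j$, cancel $e_1,\ldots,e_{j-1}$, discard $e_j\ge0$ and let $j\to\infty$. Since the $I_k$ partition $[0,t]$, this gives \eqref{eq:energy}.
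\end{proof}

\section{State-feedback design with $L_2$-performance}\label{sec:sf}

We now state Theorem 7 of \cite{Briat18}. In the matrix below, $A,\ldots,F,Q,U$ and $\bar\lambda$ are evaluated at $\rho$ when no argument is shown.

\begin{theorem}\label{th:main}
Let $\gamma>0$. Assume that there are Borel functions $Q:\mathcal P\to\mathbb{S}^n_{\succ0}$, $U:\mathcal P\to\mathbb{R}^{m\times n}$ and $Z:\mathcal P\times\mathcal P\to\mathbb{S}^n$ such that $\int_{\mathcal P}Z(\rho,\theta)d\theta=0$ for all $\rho$, and such that
\begin{equation}\label{eq:LMI}
\mathcal M:=\begin{bmatrix}
\He[AQ+BU]-\bar\lambda Q+Z(\rho,\theta)&E&(CQ+DU)^T&\mu\lambda(\rho,\theta)^{1/2}Q\\
\star&-\gamma^2I_p&F^T&0\\
\star&\star&-I_q&0\\
\star&\star&\star&-\mu Q(\theta)
\end{bmatrix}\prec0
\end{equation}
for all $\rho,\theta\in\mathcal P$. Then, with $K=UQ^{-1}$:
\begin{enumerate}
\item[(a)] the closed loop has $L_2$-gain at most $\gamma$ (for causal disturbances, as in Definition \ref{def:gain});
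\item[(b)] if $Q$ and $U$ are continuous, the closed loop is mean-square exponentially stable.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $P=Q^{-1}$. For $(x,w)\ne0$ and $z=C_{cl}x+Fw$, evaluate $\mathcal M$ at
\begin{equation}\label{eq:v}
v=\col\big(P(\rho)x,\ w,\ z,\ \lambda(\rho,\theta)^{1/2}P(\theta)x\big).
\end{equation}
We have $QP=I$ and $UP=K$. The third block row and column contribute $2\|z\|^2-\|z\|^2$, and the fourth contribute $(2-1)\mu\lambda(\rho,\theta)V(x,\theta)$. Hence
\begin{equation}\label{eq:test}
\begin{split}
0>v^T\mathcal Mv={}&2x^TP(\rho)[A_{cl}x+Ew]-\bar\lambda V(x,\rho)+\mu\lambda(\rho,\theta)V(x,\theta)\\
&+\|z\|^2-\gamma^2\|w\|^2+x^TP(\rho)Z(\rho,\theta)P(\rho)x.
\end{split}
\end{equation}
Integrate with respect to $d\theta/\mu$. The term in $Z$ vanishes, and what remains is $\Phi(x,w,\rho)<0$. Proposition \ref{prop:energy} with $x_0=0$ and $t\to\infty$ now proves (a).

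For (b), $\Phi$ is continuous and negative on the compact set $\{\|x\|^2+\|w\|^2=1\}\times\mathcal P$. So $\Phi+2\alpha V\le0$ on this set for some $\alpha>0$, and everywhere by homogeneity. But $\Phi+2\alpha V$ is the function \eqref{eq:Phi} of the system with $A$ replaced by $A+\alpha I$, whose state for $w\equiv0$ is $e^{\alpha t}x(t)$. Proposition \ref{prop:energy} applied to that system gives $e^{2\alpha t}\,\E V(x(t),\rho(t))\le V(x_0,\rho_0)$. By compactness, $c_1I\preceq P(\rho)\preceq c_2I$ for some $c_1,c_2>0$, and (b) follows with $\beta=c_2/c_1$.
\end{proof}

This completes the proof. The rest of the section relates it to \cite{Briat18}.

\begin{remark}
In the arXiv version of \cite{Briat18}, the last block of \eqref{eq:LMI} is printed as $-\mu P(\theta)$ and the change of variables as $U=KQ^{-1}$. The computation made there actually produces $-\mu Q(\theta)$ and $U=KQ$; see also Section \ref{ex:block}. No regularity is written in the statement of that theorem, but the paper works with polynomial decision variables, and its proof uses uniform bounds on $P$ and a uniform decay rate. These are the only consequences of continuity used in (b).
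\end{remark}

\begin{remark}
For continuous $P$, the two analysis results of \cite{Briat18} follow in the same way, with $K=0$. The LMI of its Theorem 5 is $\Phi+2\alpha V\le0$ with $C,E,F$ set to zero. The LMI of its Theorem 6 is $\Phi<0$ for $(x,w)\ne0$, which by compactness persists for a slightly smaller $\gamma$.
\end{remark}

It is also asserted in \cite{Briat18} that nothing is lost by removing the integral from the bounded real inequality. This converse is not needed for Theorem \ref{th:main}, but the same vector proves it. The slack variable is the ``mean minus function'' choice from Lemma 2 in the arXiv version of \cite{Peet09}.

\begin{proposition}\label{prop:converse}
Let $K$ and $P\succ0$ be Borel, with $\Phi(x,w,\rho)<0$ whenever $(x,w)\neq0$. Then the conditions of Theorem \ref{th:main} on $Z$ and $\mathcal M$ hold with $Q=P^{-1}$, $U=KQ$ and
\[
Z(\rho,\theta)=Q(\rho)\left[\int_{\mathcal P}\lambda(\rho,\sigma)P(\sigma)d\sigma-\mu\lambda(\rho,\theta)P(\theta)\right]Q(\rho).
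\]
\end{proposition}
\begin{proof}
This $Z$ has zero integral in $\theta$, and the identity in \eqref{eq:test} becomes $v^T\mathcal Mv=\Phi(x,w,\rho)$. Every vector can be written as $v+\col(0,0,\eta,\zeta)$ with $v$ as in \eqref{eq:v}. The last two blocks of $\mathcal Mv$ vanish, so the quadratic form of $\mathcal M$ at this vector equals $\Phi(x,w,\rho)-\|\eta\|^2-\mu\zeta^TQ(\theta)\zeta$. This is negative unless $(x,w,\eta,\zeta)=0$.
\end{proof}

\section{Examples}\label{sec:ex}

The examples show that the three conventions adopted above repair the literal statement rather than weaken it. Throughout, $\mathcal P=[0,1]$ and unspecified system matrices are zero.

\subsection{The last diagonal block}\label{ex:block}

Take $\lambda\equiv1$, $A=1/4$, $Q=1/2$ and $U=Z=0$. With $-\mu Q(\theta)^{-1}$ as its last block, $\mathcal M$ would be the direct sum of $-\gamma^2$, $-1$ and
\[
\begin{bmatrix}-1/4&1/2\\1/2&-2\end{bmatrix}\prec0.
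\]
Yet the system $\dot x=x/4$ is unstable.

\subsection{Causality of the disturbance}\label{ex:causal}

Take $\lambda\equiv1$, $A(\rho)=-\rho$, $C=E=1$, $K=0$, $\gamma=5$ and $P(\rho)=4/(1+2\rho)$. Then
\[
\Phi=-(3-2\ln3)x^2+2P(\rho)xw-25w^2.
\]
This form is negative definite because $P(\rho)^2\le16<25(3-2\ln3)$, so \eqref{eq:LMI} is feasible by Proposition \ref{prop:converse}. Start from $\rho_0=0$ and $x_0=0$. Let $w(t)=1$ if $t\le L<T_1$ and $w(t)=0$ otherwise, a signal that anticipates the first jump. Then $\|w\|_{L_2}^2=Le^{-L}$ and $\|z\|_{L_2}^2\ge L^3e^{-L}/3$. The ratio is unbounded as $L\to\infty$.

\subsection{Regularity of the decision variables}\label{ex:reg}

Take $B=I_2$ and $\lambda(\rho,\theta)=\rho^3/2$. Set $K(0)=-I_2$, $P(0)=I_2$ and, for $\rho>0$,
\[
K(\rho)=\begin{bmatrix}-\rho&1\\0&-\rho\end{bmatrix},\qquad P(\rho)=\diag(\rho^2,1).
\]
For $\rho>0$ we have $2x^TPKx\le-\rho^3\|x\|^2$, while the jump terms in $\Phi$ are at most $\rho^3\|x\|^2/2$. Thus $\Phi<0$ for $(x,w)\ne0$, and this also holds at $\rho=0$. By Proposition \ref{prop:converse}, \eqref{eq:LMI} holds with Borel decision variables.

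Now let $\rho_0=1$, $x_0=\col(0,1)$ and $t\ge1$. The event $\{T_1\le1,\ 0<\rho_1\le1/t,\ T_2>t\}$ has probability at least $(1-e^{-1/2})e^{-1/2}/t$. On this event, $x_1(t)=te^{-T_1-\rho_1(t-T_1)}\ge te^{-2}$. Hence $\E\|x(t)\|^2\to\infty$, and measurability alone does not give mean-square stability.

\section{Future work}

It would be interesting to know whether the same two computations shorten the proofs for output feedback \cite{Zakwan20} and for delayed systems \cite{Zakwan21}. The question raised in \cite{Briat18}, of whether the Lyapunov conditions are also necessary for mean-square stability, is not addressed here.

\begin{thebibliography}{99}

\bibitem{Briat15} C. Briat, ``Stability analysis and control of LPV systems with piecewise constant parameters,'' \emph{Systems \& Control Letters}, vol. 82, pp. 10--17, 2015.

\bibitem{Costa13} O. L. V. Costa, M. D. Fragoso, and M. G. Todorov, \emph{Continuous-Time Markov Jump Linear Systems}. Springer, 2013.

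\bibitem{Davis93} M. H. A. Davis, \emph{Markov Models and Optimization}. Chapman and Hall, 1993.

\bibitem{Briat18} C. Briat, ``Stability analysis and state-feedback control of LPV systems with piecewise constant parameters subject to spontaneous Poissonian jumps,'' arXiv:1801.03464, 2018.

\bibitem{Peet09} M. M. Peet, A. Papachristodoulou, and S. Lall, ``Positive forms and stability of linear time-delay systems,'' \emph{SIAM Journal on Control and Optimization}, vol. 47(6), pp. 3237--3258, 2009; arXiv:0707.0230.

\bibitem{Zakwan20} M. Zakwan, ``Dynamic $L_2$ output feedback stabilization of LPV systems with piecewise constant parameters subject to spontaneous Poissonian jumps,'' \emph{IEEE Control Systems Letters}, vol. 4(2), pp. 408--413, 2020.

\bibitem{Zakwan21} M. Zakwan, ``Stability analysis and state-feedback stabilization of LPV time-delay systems with piecewise constant parameters subject to spontaneous Poissonian jumps,'' arXiv:2102.04809, 2021.

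\bibitem{Willems72} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Archive for Rational Mechanics and Analysis}, vol. 45, pp. 321--351, 1972.

\bibitem{Feller40} W. Feller, ``On the integro-differential equations of purely discontinuous Markoff processes,'' \emph{Transactions of the American Mathematical Society}, vol. 48, pp. 488--515, 1940.

\bibitem{Zhang18} Y. Zhang, ``On the nonexplosion and explosion for nonhomogeneous Markov pure jump processes,'' \emph{Journal of Theoretical Probability}, vol. 31, 2018.

\bibitem{Veretennikov13} A. Yu. Veretennikov and G. A. Zverkina, ``Simple proof of Dynkin's formula for single-server systems and polynomial convergence rates,'' arXiv:1306.2359, 2013.

\end{thebibliography}

\end{document}
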